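# A Polynomial-Time Approximation Scheme for Learning Periodically Refreshed Cache Priorities on Arbitrary Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—A trend-aware cache scores each content by its context and evicts the content with the lowest score. We ask whether the best score function can be learned efficiently with no statistical model of the traffic. Contents have equal size and the cache holds $s$ of them. Contexts take $N$ values, do not depend on the cache state, and are refreshed every $\phi$ requests. Let $m=\max\{1,s/\phi\}$. We give a randomized online algorithm, Shadow-Caching, whose expected hit rate on any input fixed in advance is within an additive $\varepsilon$ of that of the best score function in hindsight. This holds on every window of at least $sN^{\mathrm{poly}(m/\varepsilon)}$ requests, with $N^{\mathrm{poly}(m/\varepsilon)}$ amortized operations per request. For $\phi=\Omega(s)$ it is a polynomial-time approximation scheme whose exponent depends on neither the cache size nor the catalog. The standard method for such a guarantee simulates exponentially many caches. Under a noisy-XOR assumption, the exponent must be $\Omega(1/\varepsilon)$ at $\phi=s$. Removing its dependence on $m$ would give a polynomial-time agnostic learner for disjunctions at every constant excess error.**

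## I. Introduction

Content caches increasingly use learning to decide what to keep. The usual design attaches a context to each content, such as its request counts over several recent windows. It maps contexts to scores and evicts a content with a low score. Trend-Caching, by Li, Xu, van der Schaar and Li [1], is an early example. It learns a popularity score for each cell of the context space and re-scores the cache every $\phi$ requests. Later systems also rank contents by learned scores [2], [3].

The guarantee in [1] rests on a model of the traffic. Its Lipschitz assumption forces requests with equal contexts to have equal realized popularity. Its optimality theorem also assumes that storing the most popular contents is optimal within a period. Without such assumptions no online policy can match the clairvoyant optimum [4]. The natural question is then the following. *Can an efficient online algorithm earn the hit rate of the best score function, whatever the traffic?*

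There are three obstacles. There are at least $N!$ ways to rank $N$ contexts. Whether a content survives depends on all its competitors, so a single hit can depend on the whole ranking. Finally, a priority policy has unbounded memory: two copies started at different times can have very different hit rates forever.

Our contributions are as follows.

- **An approximation scheme.** Shadow-Caching comes within an additive $\varepsilon$ of the best score function on every sufficiently long window. For fixed $\varepsilon$ and $\phi=\Omega(s)$, its time per request is polynomial in $N$, and it needs $s\cdot\mathrm{poly}(N)$ requests to converge (Theorem 1). This includes the regime $\phi\gg s$ analyzed in [1].
- **A shadowing principle.** Any run of a priority policy can be followed closely, on recently requested contents, by a copy that starts empty and changes its capacity only a few times (Proposition 1). As a result, small independent buckets with bounded memory can imitate an arbitrarily large cache (Proposition 2).
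- **Two barriers.** Under a noisy-XOR assumption, the exponent of $N$ must grow at least linearly in $1/\varepsilon$ at $\phi=s$ (Theorem 2). When $s/\phi$ is unbounded, the problem at constant $\varepsilon$ contains agnostic learning of disjunctions (Theorem 3).

The benchmark has one context per content per period, as in the per-period analysis of [1]. The implementation in [1] also re-evaluates the context of a missed content within a period, and our polynomial bound does not cover that variant. Our polynomials have high degree, so the results concern computational complexity and not deployment.

Section II reviews earlier work. Sections III and IV describe the system and the model. Section V gives the algorithm, Section VI analyzes it, and Section VII presents the barriers. Section VIII concludes.

## II. Related Work

Priority policies go back to Mattson et al. [5]. Context-based caching with regret bounds was developed in [1] and [6] under smoothness assumptions on demand. No-regret caching allows arbitrary requests, but its benchmark is a static cache [7] or a finite-state prefetcher on a fixed catalog [8]. A score function is a different benchmark, since it applies equally to contents never seen before. Learning-augmented caching [9] takes a predictor as given and bounds the cost of its errors.

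Blum and Burch [10] show how to compete with any explicit list of paging policies. Applied to all score functions, their method needs $N^{\Theta(N)}$ simulated caches. To our knowledge, no polynomial-time approximation scheme was known for this benchmark.

The closest stateless problem is competing with the best ranking of sleeping experts [11]. Kanade and Steinke [12] reduce agnostic learning of disjunctions to it, and Theorem 3 borrows their idea of encoding a disjunction in a ranking. Emamjomeh-Zadeh et al. [13] obtain a logarithmic approximation when exactly one action has zero loss, by learning on small subproblems. These problems select one action per round and carry no cache state.

Hashing contents into miniature caches is an established empirical technique [14]. Bender et al. [15] prove multiplicative guarantees for set-associative caches of superlogarithmic associativity. Their proof applies to *stable* policies such as LRU and LFU, for which a small cache first evicts what a large cache no longer holds. Priority policies with changing contexts need not behave this way. Proposition 1 takes the place of stability in our additive guarantee.

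We use several standard tools: exponential weights [16], coupled draws that limit switching [10], [17], and dynamic programming for weights on a tree [18]. The potential in Proposition 1 is suggested by the $\ell_1$ contraction of order-preserving, mass-conserving maps [19]. Encoding noisy parity in a sequence of states follows [20].

TABLE I. COMPARISON OF GUARANTEES

| | Traffic | Benchmark | Time per request |
|---|---|---|---|
| [1] | Lipschitz popularity | Most popular contents | Logarithmic in the number of requests |
| [7] | Arbitrary | Best static cache | Polynomial in the catalog size |
| [10], on all rankings | Arbitrary | Best score function | $N^{\Theta(N)}$ |
| This paper, $\phi=\Omega(s)$ | Arbitrary | Best score function, within $\varepsilon$ | $N^{\mathrm{poly}(1/\varepsilon)}$ |

## III. System Overview

### A. Architecture

Shadow-Caching divides the cache into a *buffer* and many small *buckets*. The buffer holds the most recently requested contents. A hash function assigns each content to one bucket. All buckets follow a common *table*, which maps a bucket's recent history to the contents it should keep. Histories record contexts and not content names, so experience is shared across the catalog.

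### B. Operational Principles

The algorithm works on three time scales.

- **Epoch.** Requests accumulate in the buffer. At the end of the epoch, each bucket consults the table.
- **Phase.** After a fixed number of epochs, the buckets are cleared and a new table is drawn according to past performance.
- **Cycle.** After a fixed number of phases, the performance statistics are reset. This lets the algorithm follow a changing best score function.

## IV. System Model

A cache of capacity $s$ receives requests $c(1),\dots,c(K)$ for equal-sized contents from a finite catalog. It starts empty. Request $k$ is a hit if $c(k)$ is cached. Afterwards the cache may keep any subset of its contents together with $c(k)$, subject to its capacity. There is no prefetching. We write $H(K,\pi)$ for the hit rate of policy $\pi$.

Requests are divided into *periods* of $\phi$ requests. Throughout period $i$, each content $c$ has a context $x_i(c)\in[N]=\{1,\dots,N\}$. For example, $x_i(c)$ may be the cell containing its vector of recent request counts at the start of the period. Each period also comes with a total order on contents for breaking ties. A policy may consult the contexts and tie order of the current period.

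Requests, contexts and tie orders are arbitrary but fixed in advance. In particular, they do not depend on the policy's random choices or cache state.

A *score function* $f:[N]\to\mathbb R$ ranks the contents in period $i$ by $f(x_i(c))$, with ties broken by the given order. On a miss, the *priority policy* $\pi_f$ inserts the requested content. If it then holds more than $s$ contents, it discards the lowest-ranked one, which may be the new one. Our goal is to approach $\max_f H(K,\pi_f)$. The learner need not itself be a priority policy. Put

$$m=\max\{1,s/\phi\}.$$

We count a real arithmetic operation (including exponentiation), a random draw, a context lookup, a tie comparison and a hash evaluation as one operation each.

## V. Shadow-Caching Algorithm

### A. Algorithm Overview

Fix $\varepsilon\in(0,1/2]$, and let $\delta=\varepsilon/175$ and $h_0=\lceil m/\delta^2\rceil$. The parameters are an accuracy scale $h$, an epoch length $b$, a number of buckets $q$, a bucket capacity $n$, and a number of *active* buckets $q'$.

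- **Large cache** ($s\ge h_0^{13}$): $h=h_0$, $b=\min\{\phi,\lceil\delta s\rceil\}$, $q=\lceil s/h^{12}\rceil$, $n=\lceil s/q\rceil$, and $q'=\lfloor (s-b+1)/n\rfloor$.
- **Small cache** ($s<h_0^{13}$): $h=\lceil s/\delta\rceil$, $b=q=q'=1$, and $n=s$.

In both cases $h\ge4$, $h=(m/\varepsilon)^{O(1)}$, and

$$n\le h^{12},\quad b\le\min\{s,\phi\},\quad s\le\delta bh,\quad q'n+b-1\le s,\quad (1-3\delta)q\le q'\le q. \tag{1}$$

To check the lower bound on $q'$ for a large cache, note that $n$, $q$ and $b-1$ are all at most $\delta s$. Hence $q'n\ge(1-2\delta)s$ and $qn\le(1+\delta)s$. For a large cache we also have $n\ge h^{12}/2$.

Each period is cut into epochs of $b$ requests, the last of which may be shorter. A phase consists of $L=h^5$ consecutive epochs.

At the start, the algorithm draws a uniform, pairwise independent hash function from contents to $[q]$. A random affine function of the bits of the content's name, modulo $q$, suffices. Buckets $1,\dots,q'$ receive $n$ slots each, and the other buckets receive none.

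During an epoch, the buckets do not change. A buffer of $b-1$ slots stores every request except the last, so all repeated requests within the epoch are hits. After the last request, the buckets are updated by (2) below and the buffer is cleared. By (1), this respects the capacity.

### B. Words and Tables

Fix a bucket and a phase. Let $R_j$ be the set of the bucket's contents requested in epoch $j$. Label these contents $1,2,\dots$ in order of first request in the phase, and identify contents with their labels.

The *letter* $w_j$ records $R_j$, together with the current contexts and relative tie order of all contents labeled so far. The bucket's *word* is $w=w_1\cdots w_L$.

Let $\ell=2Ln$. If more than $\ell$ labels become necessary, the bucket *overflows*. Its word then ends before that epoch, and the bucket is empty in the remaining epochs of the phase. There are at most $(\ell+1)2^\ell N^\ell\ell!\le(4N\ell)^\ell$ letters. Thus the set $\mathcal V$ of nonempty words of length at most $L$ satisfies $|\mathcal V|\le2(4N\ell)^{\ell L}$.

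A *table* $\tau$ assigns to each word in $\mathcal V$ a subset of $[\ell]$ of size at most $n$. A bucket following $\tau$ holds

$$S_0=\emptyset,\qquad S_j=(S_{j-1}\cup R_j)\cap\tau(w_1\cdots w_j). \tag{2}$$

For any sequence of sets $X=(X_j)$, define

$$\operatorname{gain}(X)=\sum_j|X_{j-1}\cap R_j|.$$

We write $\operatorname{gain}(\tau,w)$ for the gain of (2) along $w$.

### C. Learning the Table

The natural logarithm of the number of tables is at most $\Lambda=\ell|\mathcal V|$. A cycle consists of $P=h^2\Lambda$ phases.

For phase $p$ of a cycle, let $U_p(\tau)\in[0,sL]$ be the sum of $\operatorname{gain}(\tau,w)$ over the words of the active buckets. At the start of phase $p$, the algorithm draws a table with probability proportional to

$$\exp\Big(\frac1{hsL}\sum_{p'<p}U_{p'}(\tau)\Big). \tag{3}$$

All active buckets follow this table during the phase. Section VI-C shows how to draw it without listing the tables.

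## VI. Performance Analysis

We first show that the unbounded memory of a priority policy can be replaced by a few capacity changes. We then use this to construct good tables and bound the hit rate.

For the analysis, add $s$ dummy contents that are never requested and always rank last. They fill the empty slots of $\pi_f$ and are hashed like other contents. Thus $\pi_f$ always holds exactly $s$ contents, and its hits are unchanged.

### A. Shadowing a Priority Policy

Simply restarting $\pi_f$ in each phase can fail badly. Let $\phi=s$. In odd periods, request the same $s$ contents, which always have score 2. In even periods, request $s$ new contents, which have score 1 in that period and score 3 afterwards. Started in an odd period, the policy keeps the recurring contents and has limiting hit rate $1/2$. Started empty in an even period, it fills up with the new contents and never has a hit.

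The restarted copy would have succeeded had it kept its capacity at zero for one period. The next proposition shows that a few such corrections always suffice.

Fix sets $R_1,\dots,R_L$ and total orders $\succ_1,\dots,\succ_L$. A *run* is a sequence of finite sets $X_0,\dots,X_L$ in which $X_j$ consists of the $|X_j|$ highest elements of $X_{j-1}\cup R_j$ under $\succ_j$. The initial set is arbitrary and the sizes may vary.

**Proposition 1.** *For every run $X$ and every $g>0$, there is a run $Y$ with $Y_0=\emptyset$ and the following properties.*

*(i) The number of indices $j$ with $|Y_j|\ne|Y_{j-1}|$ is at most*

$$\frac1g\Big(|X_0|+\sum_{j=1}^L\big||X_j|-|X_{j-1}|\big|\Big).$$

*(ii) For each $j\ge1$, at most $g$ elements of $X_j\triangle Y_j$ belong to both $X_{j-1}\cup R_j$ and $Y_{j-1}\cup R_j$.*

The proof is in Appendix B. The two runs may remain far apart, but few new disagreements arise in each epoch. If $X$ has constant size, the bound on the number of corrections does not depend on $L$.

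### B. Lower Bound on the Cache Hit Rate

A bucket does not know which corrections to make. There are so few candidates, however, that it can learn them within a single phase. For a run $X$, let

$$D(X)=\sum_{j=0}^L\big||X_j|-n\big|.$$

**Proposition 2.** *For every score function $f$ there is a distribution $\mu_f$ over tables with the following property. Take any bucket and phase without overflow, with word $w$. Let $X$ be any run for its request sets and the rankings of $f$, with $D(X)\le n$. Then*

$$\mathbb E_{\tau\sim\mu_f}\operatorname{gain}(\tau,w)\ge\operatorname{gain}(X)-76\,nL/h.$$

The proof is in Appendix C. The distribution depends only on $f$ and the parameters, so it serves all buckets and phases at once.

**Theorem 1.** *Let $N\ge2$, $s,\phi\ge1$ and $\varepsilon\in(0,1/2]$. There is $\Gamma=N^{(m/\varepsilon)^{O(1)}}$ for which Shadow-Caching, denoted $\pi_0$, has the following guarantee. For every input as in Section IV, every window $W$ of consecutive requests, every score function $f$, and every fixed cache state of $\pi_f$ at the start of $W$,*

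$$\mathbb E[\text{hits of }\pi_0\text{ in }W]\ge[\text{hits of }\pi_f\text{ in }W]-\varepsilon|W|-\Gamma s.$$

*In particular,*

$$\mathbb E H(K,\pi_0)\ge\max_fH(K,\pi_f)-\varepsilon-\Gamma s/K.$$

*Serving $K$ requests takes at most $(m/\varepsilon)^{O(1)}(K+s)+\Gamma(1+K/s)$ operations.*

*Proof.* Consider a phase contained in $W$. Let $\bar R_j$ be the set of all contents requested in its $j$-th epoch. Let $G_0$ be the cache of $\pi_f$ at the start of the phase, and $G_j$ its cache after epoch $j$.

The ranking is constant within an epoch. By induction over the requests, $G_j$ therefore consists of the $s$ highest elements of $G_{j-1}\cup\bar R_j$.

The first request for a content in epoch $j$ can be a hit only if the content lies in $G_{j-1}$. So the hits of $\pi_f$ in the phase are at most the number of repeated requests within epochs, plus

$$\gamma=\sum_{j=1}^L|G_{j-1}\cap\bar R_j|.$$

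Shadow-Caching hits all those repeated requests, and also earns the gain of its buckets. It suffices to compare this gain with $\gamma$.

*One bucket.* Fix a bucket, and let $X_j$ be the part of $G_j$ hashed to it. Then $X$ is a run for the bucket's request sets, and $\mathbb E\operatorname{gain}(X)=\gamma/q$. Call the bucket *bad* if it overflows or $D(X)>n$. For a small cache this never happens, because $|X_j|=n$ and at most $L$ contents are requested.

For a large cache, the sets $G_j$ do not depend on the hash function. By pairwise independence, $|X_j|$ has mean $s/q\in(n-1,n]$ and variance at most $n$. Hence

$$\mathbb E D(X)\le(L+1)(\sqrt n+1)\le4L\sqrt n\le6n/h,$$

where we used $n\ge h^{12}/2$ and $L=h^5$. Markov's inequality gives $\Pr[D(X)>n]\le6/h$.

At most $Ls$ contents are requested in the phase. The number hashed to the bucket has mean and variance at most $Ln$. By Chebyshev's inequality, overflow has probability at most $1/(Ln)\le1/h$.

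Since $\operatorname{gain}(X)\le Ln+D(X)$, we obtain

$$\mathbb E[\operatorname{gain}(X)\mathbf 1_{\rm bad}]\le7Ln/h+6n/h\le8Ln/h.$$

Apply Proposition 2 when the bucket is not bad, and use $\operatorname{gain}(\tau,w)\ge0$ otherwise. Averaging over the hash function and $\tau\sim\mu_f$ gives

$$\mathbb E\operatorname{gain}(\tau,w)\ge\gamma/q-84\,nL/h. \tag{4}$$

*One cycle.* Consider a cycle contained in $W$, and let $\gamma_p$ be the value of $\gamma$ in phase $p$. Sum (4) over the active buckets and the phases. A maximum over tables is at least an average over $\mu_f$, so (1) gives

$$\mathbb E\max_\tau\sum_pU_p(\tau)\ge(1-3\delta)\sum_p\gamma_p-84\,sLP/h.$$

Given the hash function, the words do not depend on the tables drawn, so the functions $U_p$ are fixed. By Lemma 1 in Appendix A, the regret of (3) is at most

$$sL\big(h\Lambda+P/(8h)\big)\le2sLP/h.$$

The expected gain of the algorithm in the cycle is therefore at least $(1-3\delta)\sum_p\gamma_p-86\,sLP/h$.

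*The window.* Suppose the complete cycles in $W$ contain $J$ epochs. Each epoch has length $b$ or ends a period, so $J\le2|W|/b+1$. The values of $\gamma$ sum to at most $|W|$. Using $s\le\delta bh$, the total loss on these cycles is at most

$$3\delta|W|+86\,sJ/h\le175\,\delta|W|+86\,\delta b\le\varepsilon|W|+s.$$

The other requests of $W$ lie in at most two cycles, so there are at most $2PLs$ of them. The hit bound follows for any $\Gamma\ge2PL+1$, and $PL=N^{h^{O(1)}}$. The operation count is proved in the next subsection. □

Summing over windows shows that the algorithm also competes with a policy that changes its score function $\kappa$ times. The loss is at most $\varepsilon K+(\kappa+1)\Gamma s$.

### C. Complexity of Shadow-Caching

Arrange $\mathcal V$ as a prefix forest. For $w\in\mathcal V$, let $R(w)$ be the request set in its last letter. Let $\nu(w)$ count the words with prefix $w$ that active buckets produced in earlier phases of the current cycle. The sum in (3) equals

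$$\sum_{w\in\mathcal V}\nu(w)\,|S_\tau(w)\cap R(w)|,$$

where $S_\tau(w)$ is the state of (2) just before the last letter of $w$. Working upward from the leaves, compute for every $S\subseteq[\ell]$

$$\Psi(w,S)=e^{\nu(w)|S\cap R(w)|/(hsL)}\sum_{A\subseteq[\ell],\,|A|\le n}\ \prod_{w'\text{ child of }w}\Psi\big(w',(S\cup R(w))\cap A\big).$$

By induction, $\Psi(w,S)$ is the total weight of all assignments of table entries on the subtree at $w$, given incoming state $S$. Now start at the one-letter words with $S=\emptyset$. Choose $\tau(w)=A$ with probability proportional to its summand, and recurse on the children. This draws exactly from (3) in $|\mathcal V|\,2^{O(\ell)}=N^{h^{O(1)}}$ operations.

Since $bL\ge s$, there are $O(1+K/s)$ phases. In each of the $O(1+K/b)$ epochs, forming letters and updating buckets takes $q'h^{O(1)}\le bh^{O(1)}$ operations. After enlarging $\Gamma$, this gives the count in Theorem 1.

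## VII. Limits of Efficient Learning

Say that a caching algorithm has *cost $Q$* at $(N,s,\phi,\varepsilon)$ if, on every input of length $K\ge Q$, it uses at most $QK$ operations and has expected hit rate at least $\max_fH(K,\pi_f)-\varepsilon$. Theorem 1, applied with $\varepsilon/2$, gives cost $sN^{(m/\varepsilon)^{O(1)}}$. We now examine the two parameters in the exponent.

### A. Dependence on the Accuracy

In *noisy $r$-XOR* there is a secret $z\in\{0,1\}^d$. An example is a uniform tuple $(i_1,\dots,i_r)\in[d]^r$. Its label is $z_{i_1}\oplus\dots\oplus z_{i_r}$, flipped independently with probability $1/8$.

**Theorem 2.** *A caching algorithm of cost $Q$ at $N=2d+3$, $\phi=s$ and $\varepsilon=1/(16(r+1))$ yields a predictor for noisy $r$-XOR. It uses $\mathrm{poly}(Q,s,d,r)$ operations and examples. For every secret, it predicts the label of a fresh example with probability at least $3/4$.*

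The proof is in Appendix D. The following assumption is implied by the usual conjecture that noisy $r$-XOR labels cannot be distinguished from random in time $d^{\Omega(r)}$; see [21], [22].

**Assumption 1.** *There is $\beta>0$ such that, for every sufficiently large constant $r$, no algorithm using $O(d^{\beta r})$ operations achieves this prediction guarantee.*

Under Assumption 1, there is $\beta'>0$ such that, for every sufficiently small constant $\varepsilon$, cost $O(N^{\beta'/\varepsilon})$ is impossible at $\phi=s\le N$. The best exponent of $N$ in that regime is therefore $(1/\varepsilon)^{\Theta(1)}$. In particular, no polynomial-time algorithm has regret $\mathrm{poly}(N,s)K^{1-a}$ for a constant $a>0$.

### B. Dependence on the Refresh Period

Consider any distribution of labeled examples $(z,y)\in\{0,1\}^d\times\{0,1\}$. Let $\mathrm{opt}$ be the least error of a monotone disjunction. Negated variables can be included by doubling $d$.

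**Theorem 3.** *Let $d,m,\phi$ be positive integers, let $\alpha\in(0,1)$, and suppose $s=m\phi\ge3d\ln(8d/\alpha)$. A caching algorithm of cost $Q$ at $N=d+4$ and*

$$\varepsilon=\frac{\alpha}{32+8d/m}$$

*yields a predictor that uses $\mathrm{poly}(Q,s,d)$ operations and examples. For every distribution, its expected error is at most $\mathrm{opt}+\alpha$.*

The proof is in Appendix E. Taking $m=d$ gives $\varepsilon=\alpha/40$. A scheme of cost $\mathrm{poly}(N,s)$ for each fixed $\varepsilon$ and all refresh periods would therefore learn disjunctions agnostically in polynomial time at every constant excess error. Even an exponent $m^{o(1)}$ would give time $2^{d^{o(1)}}$. The fastest published algorithm we know takes time $2^{\tilde O(d^{1/3})}$ [23]. This barrier is a reduction from that learning problem, and not an unconditional lower bound.

## VIII. Conclusion

When contexts are independent of the cache state and are refreshed every $\Omega(s)$ requests, the hit rate of the best priority policy can be approached in polynomial time to within any fixed $\varepsilon$. No statistical model of the traffic is needed. The reason is that a policy's entire past can be replaced by a few capacity corrections, which small buckets can learn as they go. Two reductions explain why both the accuracy and the refresh period appear in the exponent.

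It remains open whether such a scheme exists for large caches when each request may change the context of the requested content alone. The exact exponent is also open.

## Appendix A: Some Lemmas

**Lemma 1** ([16, Theorem 2.2]). *Suppose $M$ experts receive fixed gains in $[0,1]$ in each of $T$ rounds. In each round, draw an expert with probability proportional to $\exp(\eta\cdot\text{past gain})$. The expected total gain is at least that of the best expert minus $(\ln M)/\eta+\eta T/8$.*

**Lemma 2.** *Let $Z_0=S_0=\emptyset$, and let $Z_1,\dots,Z_L$ be finite sets. Suppose $S_j\subseteq S_j':=(S_{j-1}\cup R_j)\cap Z_j$ for each $j$. Then*

$$\operatorname{gain}(Z)-\operatorname{gain}(S)\le\sum_{j=1}^L\Big(|Z_j\setminus(Z_{j-1}\cup R_j)|+|S_j'\setminus S_j|\Big).$$

*Proof.* Put $\Delta_j=Z_j\setminus S_j$. Every element of $\Delta_j$ lies in $S_j'\setminus S_j$, in $Z_j\setminus(Z_{j-1}\cup R_j)$, or in $\Delta_{j-1}\setminus R_j$. Hence $|\Delta_{j-1}\cap R_j|$ is at most $|\Delta_{j-1}|-|\Delta_j|$ plus the $j$-th summand. Sum over $j$, and note that $\operatorname{gain}(Z)-\operatorname{gain}(S)=\sum_j|\Delta_{j-1}\cap R_j|$. □

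## Appendix B: Proof of Proposition 1

We construct $Y$ inductively and track the potential $\Phi_j=|X_j\triangle Y_j|$, which starts at $|X_0|$. Write

$$A=X_{j-1}\cup R_j,\qquad B=Y_{j-1}\cup R_j,\qquad v_j=\big||X_j|-|X_{j-1}|\big|.$$

Let $T$ be the set of contents ranked by $\succ_j$ at least as high as the lowest element of $X_j$, with $T=\emptyset$ if $X_j=\emptyset$. Then $X_j=A\cap T$. There are two candidates for $Y_j$:

- $Y'$ consists of the $|Y_{j-1}|$ highest elements of $B$, and so keeps the size.
- $Y''=B\cap T$ uses the same cutoff as $X_j$.

Both are upper segments of $B$, so one contains the other. Therefore

$$e:=|Y'\triangle Y''|=\big||Y''|-|Y_{j-1}|\big|.$$

We have $X_j\setminus Y''=(A\setminus B)\cap T\subseteq X_{j-1}\setminus Y_{j-1}$, and likewise $Y''\setminus X_j\subseteq Y_{j-1}\setminus X_{j-1}$. So the numbers

$$a=|X_{j-1}\setminus Y_{j-1}|-|X_j\setminus Y''|,\qquad a'=|Y_{j-1}\setminus X_{j-1}|-|Y''\setminus X_j|$$

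are nonnegative. They satisfy

$$|X_j\triangle Y''|=\Phi_{j-1}-a-a',\qquad |Y''|-|Y_{j-1}|=|X_j|-|X_{j-1}|+a-a'.$$

The second identity gives $e\le v_j+a+a'$. The first identity and the triangle inequality then give

$$|X_j\triangle Y''|\le\Phi_{j-1}+v_j-e,\qquad |X_j\triangle Y'|\le\Phi_{j-1}+v_j. \tag{5}$$

Choose $Y_j=Y''$ if $e>g$, and $Y_j=Y'$ otherwise. The size changes only in the first case. If that case occurs $\kappa$ times, summing (5) gives $0\le|X_0|+\sum_jv_j-\kappa g$. This proves (i).

The sets $Y''$ and $X_j$ agree on $A\cap B$, and $Y_j$ differs from $Y''$ in at most $g$ elements. This proves (ii). □

## Appendix C: Proof of Proposition 2

*Step 1: schedules.* A *schedule* is a sequence $\sigma_0=0,\sigma_1,\dots,\sigma_L$ in $\{0,\dots,\ell\}$ that changes value at most $3h^2$ times. Since $1+L(\ell+1)\le h^{23}$, the number $M$ of schedules satisfies

$$\ln M\le3h^2\ln\big(1+L(\ell+1)\big)\le69h^3.$$

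Let $F_j=R_{j-h+1}\cup\dots\cup R_j$ be the recently requested contents, where $R_i=\emptyset$ for $i\le0$. Let $\operatorname{top}_a(A)$ denote the $a$ highest elements of $A$ in the current ranking of $f$, or all of $A$ if it has fewer. Starting from empty sets, define

$$Y_j^\sigma=\operatorname{top}_{\sigma_j}(Y_{j-1}^\sigma\cup R_j),\qquad Z_j^\sigma=Y_j^\sigma\cap F_j,\qquad S_j^\sigma=\operatorname{top}_n\big((S_{j-1}^\sigma\cup R_j)\cap Z_j^\sigma\big).$$

These sets are determined by $f$, $\sigma$ and $w_1\cdots w_j$.

*Step 2: one schedule is good.* Apply Proposition 1 to $X$ with $g=n/h^2$, obtaining $Y$. We have

$$|X_0|+\sum_j\big||X_j|-|X_{j-1}|\big|\le n+2D(X)\le3n.$$

Also $|Y_j|\le\ell$, because $Y_j$ contains only contents requested in the phase. So $\sigma_j=|Y_j|$ is a schedule, and $Y^\sigma=Y$. We claim that

$$|(X_j\triangle Y_j)\cap F_j|\le hg=n/h. \tag{6}$$

Take $c$ in this set, and let $i\in(j-h,j]$ be the last epoch up to $j$ in which it was requested. Let $t$ be the first index in $[i,j]$ with $c\in X_t\triangle Y_t$. If $t=i$, then $c\in R_t$. If $t>i$, then $c\notin R_t$, so $c$ lies in $X_{t-1}$ or $Y_{t-1}$, and by minimality of $t$ it lies in both. In either case $c$ is counted by Proposition 1(ii) at index $t$. There are at most $h$ possible indices, which proves (6).

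Next we count the pairs $(c,j)$ with $c\in(X_{j-1}\cap R_j)\setminus F_{j-1}$. If $c$ was not requested earlier in the phase, then $c\in X_0$. There are at most $|X_0|\le2n$ such pairs.

Otherwise the previous request for $c$ was in an epoch $i<j-h$, and $c$ belongs to all of $X_i,\dots,X_{j-1}$. For a fixed $c$ these index ranges are disjoint. The number of such pairs is thus at most $\sum_{t=1}^L|X_t|/h\le2Ln/h$. Together with (6), this gives

$$\operatorname{gain}(Z^\sigma)\ge\operatorname{gain}(X)-2n-3Ln/h.$$

By construction $Z_j^\sigma\subseteq Z_{j-1}^\sigma\cup R_j$. By (6), $|Z_j^\sigma|\le|X_j|+n/h$. So truncating to $n$ contents removes at most $\big||X_j|-n\big|+n/h$ elements in epoch $j$. Lemma 2 gives

$$\operatorname{gain}(S^\sigma)\ge\operatorname{gain}(X)-3n-4Ln/h\ge\operatorname{gain}(X)-5Ln/h. \tag{7}$$

*Step 3: learning the schedule.* For $0\le j\le L$, define a distribution over all schedules by

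$$p_j(\sigma)\propto\exp\Big(\frac1{hn}\sum_{i=1}^j|S_{i-1}^\sigma\cap R_i|\Big).$$

Since $p_j(\sigma)\ge e^{-1/h}p_{j-1}(\sigma)$, consecutive distributions have total variation distance at most $1/h$. Using maximal couplings, draw $\sigma^{(j)}\sim p_j$ successively so that $\Pr[\sigma^{(j)}\ne\sigma^{(j-1)}]\le1/h$. Put $Z_j^*=S_j^{\sigma^{(j)}}$.

The draws can be made from $L+1$ independent uniform random numbers. Once these are fixed, $Z_j^*$ is a function of $w_1\cdots w_j$ and has size at most $n$. It therefore defines a table, with value $\emptyset$ on words that cannot occur. Let $\mu_f$ be the distribution of this table. It depends on neither $w$ nor $X$.

Lemma 1 with $\eta=1/h$ gives

$$\mathbb E\operatorname{gain}(Z^*)\ge\max_\sigma\operatorname{gain}(S^\sigma)-n\big(h\ln M+L/(8h)\big)\ge\max_\sigma\operatorname{gain}(S^\sigma)-70\,Ln/h.$$

The set $Z_j^*\setminus(Z_{j-1}^*\cup R_j)$ is empty unless the schedule switches, and it always has size at most $n$. By Lemma 2, following the table through (2) loses at most a further $Ln/h$ in expectation. With (7), the total loss is at most $76\,Ln/h$. □

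## Appendix D: Proof of Theorem 2

The contexts are *low*, *mid*, *high*, and the pairs $(i,a)\in[d]\times\{0,1\}$. A content has context *low* unless stated otherwise.

For each example $(i_1,\dots,i_r;y)$, create disjoint blocks $B_t^a$ of $s$ fresh contents, for $0\le t\le r$ and $a\in\{0,1\}$. The example occupies $2r+2$ periods, each of which requests every content of one block once.

- Period $0$ requests $B_0^0$, which has context *mid*.
- For $1\le t\le r$, period $2t-1$ requests $B_t^0$, which has context *mid*. Each block $B_{t-1}^a$ has context $(i_t,a)$.
- For $1\le t\le r$, period $2t$ requests $B_t^1$, which has context *mid*. The block $B_t^0$ has context *high*.
- Period $2r+1$ requests $B_r^y$.

Give *low*, *mid* and *high* the scores $0,1,2$, and set $f(i,a)=2(a\oplus z_i)$. Let $\chi_t=z_{i_1}\oplus\dots\oplus z_{i_t}$, with $\chi_0=0$.

We claim that $\pi_f$ holds exactly $B_t^{\chi_t}$ after period $2t$. This is clear for $t=0$. In period $2t-1$ the resident block has score $2\chi_t$, so $B_t^0$ replaces it exactly when $\chi_t=0$. In that case $B_t^0$ survives period $2t$. Otherwise the resident block has score $0$ in period $2t$, and $B_t^1$ replaces it. This proves the claim, so $\pi_f$ earns at least $7s/8$ expected hits per example.

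Concatenate $\lceil Q\rceil$ independent examples. Since $\varepsilon(2r+2)s=s/8$, the caching algorithm earns at least $3s/4$ expected hits per example on average. Within an example, only the last period can contain hits. Their number is at most $|S\cap B_r^y|$, where $S$ is the algorithm's cache at the start of that period.

To predict a fresh label, place its tuple at a uniformly random position among the examples. Simulate up to the start of its last period, which does not require its label. Output $1$ with probability $|S\cap B_r^1|/s$, and $0$ otherwise. The success probability is at least $\mathbb E|S\cap B_r^y|/s\ge3/4$. □

## Appendix E: Proof of Theorem 3

*The input.* The contexts are $1,\dots,d$ together with *dead*, *junk*, *filler* and *top*. The tie order is fixed. Let $\lambda=\phi\lceil2m/d\rceil$, so that $2s/d\le\lambda\le2s/d+\phi$.

A *batch* uses $s$ independent examples $(z_i,y_i)$ and independent uniform offsets $o_i\in\{0,\dots,d-1\}$. It has fresh contents $u_1,\dots,u_s$ with context *top*, and fresh contents $v_1,\dots,v_s$ with context *filler*. It proceeds in four stages.

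1. Request $u_1,\dots,u_s$.
2. In each step $t=1,\dots,2d$, request $\lambda$ fresh contents, which have context *junk* for the rest of the batch. If $t=o_i+j$ for some $j\in[d]$ with $z_i(j)=1$, then $u_i$ has context $j$ during step $t$ only.
3. Request $v_1,\dots,v_s$.
4. For each $i$, request $v_i$ independently with probability $1/2$, and a fresh content otherwise. Then, for each $i$, request $u_i$ if $y_i=0$, and a fresh content otherwise.

All other contents, including those of earlier batches, have context *dead*. All stage and step lengths are multiples of $\phi$, so contexts change only between periods. A batch has $4s+2d\lambda\le s(8+2d/m)$ requests, and $\varepsilon$ times this number is at most $\alpha s/4$.

For $a\in\{0,1\}^s$, define

$$V(a)=\sum_i\Big(a_i\mathbf 1[y_i=0]+\frac{1-a_i}2\Big)=\frac s2+\frac12\sum_i\big(\mathbf 1[y_i=0]-\mathbf 1[1-a_i\ne y_i]\big). \tag{8}$$

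*The algorithm.* Let $a_i=1$ if the algorithm holds $u_i$ at the start of stage 4, and $a_i=0$ otherwise. Hits occur only in that stage, where no content is requested twice. The algorithm then holds at most $s-\sum_ia_i$ fillers, each requested with probability $1/2$. So its expected hits in the batch are at most $\mathbb E V(a)$.

*The benchmark.* Let $\psi(z)=\bigvee_{j\in I}z(j)$ be an optimal disjunction. Give score $0$ to *dead*, $1$ to contexts in $I$, $2$ to *junk*, $3$ to *filler*, and $4$ to all others. After stage 1, $\pi_f$ holds $u_1,\dots,u_s$. It never evicts a content of score $4$, because at most $s$ contents have that score.

If $\psi(z_i)=1$, then $u_i$ first has score $1$ in step $o_i+\min\{j\in I:z_i(j)=1\}$. The number of contents for which this happens in a given step is a sum of independent indicators, with mean at most $s/d$. By Chernoff's bound and a union bound, it exceeds $\lambda$ in some step with probability at most $2d\,e^{-s/(3d)}\le\alpha/4$.

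Suppose this does not occur. Each step discards the $\lambda$ lowest among the cache and the new junk. By induction, each $u_i$ is evicted in the first step in which it has score $1$. After stage 3, the cache holds exactly those $u_i$ with $\psi(z_i)=0$, and the highest-ranked fillers occupy the remaining slots.

The first half of stage 4 leaves this cache unchanged, and the second half evicts no $u_i$. Averaged over the coins of stage 4, the hits are therefore $V(a^*)$, where $a_i^*=1-\psi(z_i)$. Since $0\le V\le s$, the benchmark earns at least $\mathbb E V(a^*)-\alpha s/4$ expected hits per batch.

*The predictor.* Concatenate $\lceil Q\rceil$ independent batches. The caching guarantee gives, on average over the batches,

$$\mathbb E V(a)\ge\mathbb E V(a^*)-\alpha s/2.$$

By (8), the predictions $1-a_i$ have average expected error at most $\mathrm{opt}+\alpha$. To classify a fresh point, place it at a uniformly random position of a uniformly random batch. Simulate up to the start of stage 4 of that batch, which does not require its label, and output $1-a_i$. □
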